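# Minimax Low-Rank Thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

Thinning replaces $n$ data points by $m$ of them while approximately preserving kernel averages. The low-rank theorem of Carrell et al. (2025) guarantees error $O(\sqrt{\log N}/m)$ at $N$ query points, whatever the spectrum of the kernel matrix. We improve this bound to the minimax rate. For every $N$, and every spectrum whose top eigenvalue is at least $n/m$ times the diagonal bound, our upper and lower bounds agree up to a universal constant. The key is a matrix form of the Kearns–Saul inequality: one can thin so that the variance proxy along each small eigendirection shrinks by a logarithmic factor. In particular, bounded-rank data with a polynomially small residual can be thinned to error $O(1/m)$ at polynomially many queries. We attain this last guarantee in $O(n^2m)$ time.

## 1 Introduction

This paper asks how accurately a small, equally weighted subset can summarize a dataset with a given spectrum. Building on kernel thinning (Dwivedi and Mackey, 2024), Carrell et al. (2025, Thm. 1) bounded two errors of any sub-Gaussian thinning algorithm: the maximum mean discrepancy (MMD) and the largest error over a set of queries. A sampling theorem of Ercan (2026) has since sharpened the MMD rate. We find the optimal rate for every number of queries, and the MMD rate is its limit as that number grows.

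Sec. 2 introduces two properties that complement sub-Gaussianity and shows that all three can be achieved on any input. Sec. 3 states the main theorem, Sec. 4 gives matching lower bounds, and Sec. 5 gives a polynomial-time algorithm. Earlier work is discussed beside each result.

**Notation.** We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the semidefinite order. Functions act on symmetric matrices through their eigenvalues. The vector $G$ is standard Gaussian, and $\phi(x)=e^x-1-x$. The constants $c,C>0$ are universal unless stated otherwise.

## 2 Sub-Poisson Thinning

Let $K$ be a positive semidefinite matrix indexed by a finite universe of points, the first $n$ of which form the input. Write $K_{ij}=\langle v_i,v_j\rangle$ with $v_i\in\mathbb R^d$ and $d\ge n$. Fix $\kappa>0$ such that $K_{jj}\le\kappa$ for all $j\in[n]$.

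Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the input block $K_{\rm in}$, and set $\lambda_j=0$ for $j>n$. By interlacing, they are at most the corresponding eigenvalues of $K$. They are also the eigenvalues of $M=\sum_{j\le n}v_jv_j^\top$.

**Definition 1 (Thinning and its error).** A thinning algorithm sees $K_{\rm in}$ and returns a random $z\in\{0,1\}^n$ with $m\ge1$ ones. Put $p=m/n$ and $S=\sum_{j\le n}(z_j-p)v_j$. The MMD and the kernel max seminorm (KMS) over a query set $\mathcal I$ are
$$\mathrm{MMD}=\frac{|S|}{m},\qquad \mathrm{KMS}=\max_{i\in\mathcal I}\frac{|\langle v_i,S\rangle|}{m}.$$

These are the errors studied by Carrell et al. Their $(K,\nu,0)$-sub-Gaussian algorithms are those satisfying $\mathbb Ee^{\langle\theta,S\rangle}\le e^{m^2\nu^2|\theta|^2/2}$ for all $\theta$. We ask for more.

**Definition 2 (Sub-Poisson and frame-bounded thinning).** Let $b\ge1$. An algorithm is *$b$-sub-Poisson* if, for all $\theta\in\mathbb R^d$ and $a\in\mathbb R^n$,
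$$\mathbb Ee^{\langle\theta,S\rangle}\le e^{b\kappa|\theta|^2},\tag{G}$$
$$\mathbb Ee^{\sum_ja_j(z_j-p)}\le\exp\Big(\frac pb\sum_j\phi(ba_j)\Big).\tag{P}$$
It is *$b$-frame-bounded* if, almost surely,
$$\sum_jz_jv_jv_j^\top\preceq b\,(pM+\kappa I).\tag{F}$$

### 2.1 Examples of sub-Poisson thinning algorithms

These requirements place no restriction on the data, as we prove in App. A.

**Proposition 1 (Existence).** There is a universal $b$ such that, for every input and every $m\le n$, some thinning algorithm is $b$-sub-Poisson and $b$-frame-bounded.

Property (F) is of Kadison–Singer type (Marcus et al., 2015). The construction rests on the signing theorem of Guo et al. (2026), as simplified by Karingula and Lovett (2026) and extended to convex order by Ercan (2026). Applying that theorem to a determinant-weighted Gaussian is an idea of Akbas and Sra (2026), also used by Ercan. We prove the versions we need in full.

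The constant $b$ is large, and we do not claim that this construction runs in polynomial time. Sec. 5 gives an efficient $12$-sub-Poisson algorithm.

## 3 Low-rank Sub-Poisson Thinning

Define $g(0)=0$ and, for $\lambda>0$,
$$g(\lambda)=\frac{\min(\lambda,\kappa)}{\log\big(e+\frac{\min(\lambda,\kappa)}{p\lambda}\big)}.$$
The function $g$ is nondecreasing and at most $\kappa$. Our rate is
$$\Psi(H)=\min_{0\le r\le n}\big\{V_r+g(\lambda_{r+1})H\big\},\qquad\text{where } V_r=\sum_{j\le r}\min(\kappa,p\lambda_j).$$
For a query set with $D=\max_{i\in\mathcal I}\sqrt{K_{ii}}>0$, put
$$H_{\mathcal I}=D^{-2}\Big(\mathbb E\max_{i\in\mathcal I}|\langle G,v_i\rangle|\Big)^2\le2\log(2|\mathcal I|).$$
The main result is proved in App. B.

**Theorem 1 (Low-rank sub-Poisson thinning).** Let an algorithm be $b$-sub-Poisson and $b$-frame-bounded. With $C$ depending only on $b$,
$$\mathbb Ee^{\langle\theta,S\rangle}\le\exp\big(C\,\theta^\top g(M)\theta\big)\quad\text{for all }\theta.\tag{1}$$
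For any $\delta\in(0,1)$ and $\mathcal I$, each of the following holds with probability at least $1-\delta$:
$$\mathrm{KMS}^2\le\frac{CD^2}{m^2}\Big[\Psi(H_{\mathcal I})+\kappa\log\frac2\delta\Big],\tag{2}$$
$$\mathrm{MMD}^2\le\frac{C}{m^2}\Big[V_n+\kappa\log\frac2\delta\Big].\tag{3}$$
Without (F), all three bounds hold with $g(\lambda)$ replaced by $\min\{\kappa,\lambda/\log(e+1/p)\}$.

Suppose also that the queries are Euclidean points $x_i$ of norm at most $R$ that span $\rho$ dimensions, and that $|K_{il}-K_{jl}|\le L_K|x_i-x_j|$ for $i,j,l\in\mathcal I$. Then
$$H_{\mathcal I}\le C\big[1+\rho\log(e+RL_K/D^2)\big].\tag{4}$$

Carrell et al. state their Lipschitz condition for input indices $l$. We use query indices, as their proof does. Tab. 1 compares the guarantees.

**Table 1.** Rates at constant confidence for $\kappa=D=1$ and $m\le n/2$. Here $H$ is $\log(2|\mathcal I|)$ or the right side of (4).

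| Quantity | Carrell et al. (GS-Thin) | Thm. 1 |
|---|---|---|
| $m^2\nu^2$ | $1$ | $g(\lambda_1)$ |
| $m^2\,\mathrm{KMS}^2$ | $H$ | $\min_r\{V_r+g(\lambda_{r+1})H\}$ |
| $m^2\,\mathrm{MMD}^2$ | $\min_r\{r+m\lambda_{r+1}\}$ | $V_n$ (also Ercan, 2026) |

We discuss the three bounds in turn.

First, a Bernoulli variable with mean $q\le1/2$ has variance proxy of order $1/\log(1/q)$ (Kearns and Saul, 1998). Bound (1) obtains the same saving in all eigendirections at once, for arbitrary features. GS-Thin has proxy of order $\kappa$. Appending an identity block to the features, as Harshaw et al. (2024) and Ercan (2026) do, gives $\min(\lambda,\kappa)$. The logarithmic denominator of $g$ is the new part. It yields $\nu=o(\sqrt\kappa/m)$ whenever $\lambda_1=o(\kappa n/m)$.

Bennett-type concentration, which Bansal (2019) obtained for iterated rounding, has a weaker far tail. For $\kappa=1$ and $t=p\lambda_1$ small, it decays roughly like $(t/s)^{cs}$ at distance $s$, whereas (1) gives $t^{cs^2}$. Our proof controls small summands by (P) and large summands by (F).

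Second, (2) follows by bounding the top $r$ directions in norm and chaining over the rest. Phillips and Tai (2020) applied vector balancing to this error, and Bozzai and Rothvoss (2023) combined it with chaining. The choice $r=0$ already recovers both KMS guarantees of Carrell et al. The gain is easiest to see for a spiked spectrum, where direct substitution gives the following.

**Corollary 1 (Spiked spectra).** If $m<n$ and $\lambda_{r+1}\le\kappa(n/m)^{1-\alpha}$ for some $\alpha\in(0,1]$, then the algorithm of Prop. 1 satisfies, with probability at least $1-\delta$,
$$\mathrm{KMS}^2\le\frac{C\kappa D^2}{m^2}\Big[r+\frac{\log(2|\mathcal I|)}{\alpha\log(n/m)}+\log\frac2\delta\Big].$$

For example, take fixed $r$ and $\alpha$, $m\le\sqrt n$, and polynomially many queries. The error is then $O(1/m)$, compared with the earlier $O(\sqrt{\log n}/m)$. The Komlós theorem of Guo et al. (2026) yields a different bound, of order $\max_{j\le n}(\sum_{i\in\mathcal I}K_{ij}^2)^{1/2}/m$. It can be better than (2) for nearly orthogonal queries, but it can also grow like $\sqrt{|\mathcal I|}$.

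Finally, (3) improves the MMD bound of Carrell et al., since $V_n\le\kappa r+p\sum_{j>r}\lambda_j\le\kappa r+m\lambda_{r+1}$. We do not claim this rate as new. For equally weighted samples, it follows in expectation by summing the variance bound of Ercan (2026, Thm. 1.6) over an eigenbasis. Haverbeck et al. (2026) give a related weighted rounding. We need the high-probability form to prove (2).

## 4 Matching Lower Bounds

The next result, proved in App. C, shows that no further factor can be gained from the input spectrum and the number of queries.

**Theorem 2 (Optimality).** Fix $1\le m\le n/2$ and $\kappa,D>0$.

**(a)** Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ satisfy $\sum_j\lambda_j\le\kappa n$ and $\lambda_1\ge\kappa n/m$. For $N\ge1$, let $\mathcal K_N$ consist of all instances with input diagonal at most $\kappa$, input eigenvalues at most $(\lambda_j)$, and at most $N$ queries, each with $K_{ii}\le D^2$. Then
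$$c\,\frac{D^2\Psi(\log2N)}{m^2}\le\sup_{\mathcal K_N}\min_z\mathrm{KMS}^2\le C\,\frac{D^2\Psi(\log2N)}{m^2}.$$
Likewise, $\sup_{\mathcal K_N}\min_z\mathrm{MMD}^2$ lies between $cV_n/m^2$ and $CV_n/m^2$.

**(b)** For every $\lambda\ge\kappa$, there is an input with diagonal at most $\kappa$ and $\|K_{\rm in}\|\le\lambda$ on which every $(K,\nu,0)$-sub-Gaussian algorithm has $\nu^2\ge g(\lambda)/(24m^2)$.

Every input satisfies the trace condition in (a). The condition on $\lambda_1$ holds whenever the average entry of $K_{\rm in}$ is at least $\kappa/m$, and we make no claim of sharpness in (a) without it.

The lower bound of Phillips and Tai (2020) concerns the worst dataset in a given dimension. Thm. 2 treats each spectrum separately. Its lower bound allows the subset to depend on the queries, although the algorithm attaining it never sees them.

## 5 Faster Thinning

We now attain the gain for spiked spectra efficiently. The building block is GS-Halve (Carrell et al., 2025), a kernelized Gram–Schmidt walk (Bansal et al., 2018). As in Compress (Shetty et al., 2022), we halve within blocks. Here the blocks are random and are redrawn between stages, which provides a substitute for (F).

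**Algorithm 1 (Block GS-Thin).** The input has $n=2^Lm$ points, with $L\ge1$. All halvings use the matrix $K_{\rm in}+\kappa I$. Start with $\ell=L$, and repeat the following while $\ell>1$.

1. Split the current $2^\ell m$ points uniformly at random into $2^{\lfloor\ell/2\rfloor}$ equal blocks.
2. Independently in each block, apply GS-Halve $\lfloor\ell/2\rfloor$ times.
3. Pool the survivors and set $\ell\leftarrow\lceil\ell/2\rceil$.

Apply GS-Halve once to the remaining $2m$ points and return the result.

**Theorem 3 (Quality of Block GS-Thin).** Alg. 1 runs in $O(n^2m)$ time and is $12$-sub-Poisson. If $\max(\lambda_{r+1},\kappa)\le\kappa n^{1-\alpha}/m$ for some $\alpha\in(0,1]$, then with probability at least $1-\delta-1/n$,
$$\mathrm{KMS}^2\le\frac{C_\alpha D^2}{m^2}\Big[V_r+\frac{\kappa H_{\mathcal I}}{\log n}+\kappa\log\frac2\delta\Big],$$
where $C_\alpha$ depends only on $\alpha$.

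The proof is in App. D. By this result and the version of Thm. 1 without (F), Alg. 1 attains (2), up to a constant depending on $\alpha$, whenever the optimal $r$ has $\lambda_{r+1}\le\kappa$, $p\lambda_{r+1}\le\kappa n^{-\alpha}$, or $p\lambda_{r+1}\ge\kappa$. We leave open an efficient algorithm for the remaining range.

## Impact Statement

This work is theoretical. It identifies how many retained points a target accuracy requires, which may guide the design of cheaper kernel methods.

## A Proof of Prop. 1: Existence

In all appendices we rescale so that $\kappa=1$. We first construct one halving step and then iterate it.

### A.1 Signs dominated by a reference distribution

The first lemma is the splitting argument of Karingula and Lovett, with a convex cost carried along as in Ercan's work.

**Lemma A.1 (Convex domination).** Let $X$ be an integrable random vector with $d_{\rm TV}(X,X+6a_i)\le1/3$ for $i\in[k]$. There are random signs $\eta_i$ such that
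$$\mathbb E\,\Phi\Big(\mathbb EX+\sum_i\eta_ia_i\Big)\le\mathbb E\,\Phi(X)$$
for every finite convex $\Phi\ge0$.

*Proof.* We prove the following claim by induction on $k$, in all dimensions. For any Borel $\Phi$ with values in $[0,\infty]$ and $\mathbb E\Phi(X)<\infty$, there are fixed signs and a finitely supported $Y$ with
$$\mathbb EY=\mathbb EX+\sum_i\eta_ia_i,\qquad\mathbb E\Phi(Y)\le\mathbb E\Phi(X).$$
For $k=0$, this holds because the mean of $(X,\Phi(X))$ lies in the convex hull of any set that contains this vector almost surely.

For $k\ge1$, let $\mu_\pm$ be the law of $X\mp3a_k$, and define the probability measure
$$\mu'=\tfrac12(\mu_+\vee\mu_-)\otimes\delta_0+\tfrac12(\mu_+\wedge\mu_-)\otimes\delta_1.$$
Its mean is $(\mathbb EX,\beta)$, where $\beta=\frac12(1-d_{\rm TV}(\mu_+,\mu_-))\ge\frac13$. Sorting two numbers is an $\ell_1$ contraction, so shifting $\mu'$ by $(6a_i,0)$ moves it by at most $1/3$ in total variation.

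Set $\Phi'(x,0)=\min_\pm\Phi(x\pm3a_k)$, $\Phi'(x,1)=\max_\pm\Phi(x\pm3a_k)$, and $\Phi'=\infty$ elsewhere. The larger mass is paired with the smaller cost, so $\int\Phi'\,d\mu'\le\mathbb E\Phi(X)$. Induction gives a finitely supported $(Y',\iota)$ with $\iota\in\{0,1\}$, mean $(\mathbb EX+\sum_{i<k}\eta_ia_i,\beta)$, and $\mathbb E\Phi'(Y',\iota)\le\mathbb E\Phi(X)$.

Put $Y=Y'+3\sigma a_k$. When $\iota=0$, let $\sigma$ be a minimizing sign. When $\iota=1$, let it be an independent sign with mean $s\in[-1,1]$. Then $\Phi(Y)\le\Phi'(Y',\iota)$ and $3\mathbb E\sigma=s_0+3\beta s$, where $|s_0|\le3(1-\beta)\le2$. Since $3\beta\ge1$, some $s$ makes $3\mathbb E\sigma\in\{-1,1\}$. This proves the claim.

By the claim and Jensen's inequality, each convex $\Phi\ge0$ with finite expectation admits a fixed signing that satisfies the lemma's inequality. Apply this to convex combinations of finitely many such functions. The minimax theorem then gives one law on signs that works for all functions in that finite family. Compactness of the simplex of laws gives one law for every $\Phi$. ∎

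### A.2 A reference distribution with a spectral barrier

**Lemma A.2 (Barrier density).** Let $|w_j|\le1$ for $j\in J$, and put $A_j=w_jw_j^\top$ and $A(y)=\sum_jy_jA_j$. Let $Y$ have density
$$f(y)\propto e^{-|y|^2/2}\det(I-A(y))^3\,\mathbf 1\{A(y)\prec I\}.$$
Then $-3|w_j|^2\le\mathbb EY_j\le0$, $\int|\partial_jf|\le7$, and $\mathbb Ee^{\langle a,Y-\mathbb EY\rangle}\le e^{|a|^2/2}$ for all $a$.

*Proof.* On the domain of $f$, put $R=(I-A(y))^{-1}$ and $\xi_j=w_j^\top Rw_j\ge0$. Since $\partial_jR=RA_jR$ and $A_jRA_j=\xi_jA_j$,
$$\partial_jf=-(y_j+3\xi_j)f,\qquad\partial_j(fRA_jR)=-(y_j+\xi_j)fRA_jR.$$
Every term here is a polynomial times a Gaussian, and is therefore integrable. Both $f$ and $fRA_jR$ retain a determinant factor, so they vanish on the boundary of the convex domain. Integrating along coordinate lines gives
$$\mathbb EY_j=-3\mathbb E\xi_j,\qquad\mathbb E[Y_jRA_jR]=-\mathbb E[\xi_jRA_jR]\preceq0.$$
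Sum the second relation over $j$ and use $RA(Y)R=R^2-R\succeq R-I$. This yields $\mathbb ER\preceq I$. Hence $\mathbb E\xi_j\le|w_j|^2$, which proves the first assertion.

Every exponential tilt of $f$ is a standard Gaussian density times a log-concave function. Such a law has covariance at most $I$ (Brascamp and Lieb, 1976). The log moment generating function of $Y$ therefore has Hessian at most $I$, which proves the third assertion. Finally,
$$\int|\partial_jf|\le\mathbb E|Y_j-\mathbb EY_j|+|\mathbb EY_j|+3\mathbb E\xi_j\le7.\qquad∎$$

**Lemma A.3 (Halving).** Let $J\subseteq[n]$ have even size, let $u\ge1$, and put $c_0=144$ and $\beta=c_0^2/2$. There is a random $\varepsilon\in\{-1,1\}^J$ with $\sum_j\varepsilon_j=0$ such that, for all $a$ and $\theta$,
$$\mathbb E\exp\Big(\sum_{j\in J}\varepsilon_j\big(a_j+\langle\theta,v_j\rangle\big)\Big)\le e^{\beta(|a|^2+|\theta|^2)},\tag{5}$$
and, almost surely,
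$$\sum_{j\in J}\varepsilon_jv_jv_j^\top\preceq c_0\Big(uI+\frac3u\sum_{j\in J}v_jv_j^\top\Big).\tag{6}$$

*Proof.* Take $Y$ from Lem. A.2 with $w_j=v_j/\sqrt u$. Let $X=c_0(Y-\mathbb EY,G)$, with $G$ independent of $Y$. Pair the indices of $J$, and assign the vector $(e_j-e_{j'},v_j-v_{j'})$ to the pair $(j,j')$. Shifting $X$ by six times this vector moves its law by at most $(6/c_0)(\frac72+\frac72+1)=\frac13$ in total variation.

Apply Lem. A.1 and give each pair the signs $(\eta,-\eta)$. Exponentials of linear functions give (5). Next take for $\Phi$ the distance to the closed convex set $\{(y,x):A(y/c_0+\mathbb EY)\preceq I\}$, which contains $X$ almost surely. It follows that almost surely
$$A(\varepsilon)\preceq c_0\big(I-A(\mathbb EY)\big)\preceq c_0\Big(I+\frac3u\sum_jA_j\Big).$$
Multiplying by $u$ gives (6). ∎

### A.3 From halving to thinning

We round one binary digit at a time (Lovász et al., 1986; Doerr, 2006). Let $\pi=\pi^L\in[0,1]^n$ have entries in $2^{-L}\mathbb Z$ and sum $m$. For $\ell=L,\dots,1$, the set $J_\ell=\{j:2^\ell\pi_j^\ell\text{ is odd}\}$ has even size. Draw $\varepsilon^\ell$ from Lem. A.3 with $u=2^{\ell/2}$, extend it by zero, and put $\pi^{\ell-1}=\pi^\ell+2^{-\ell}\varepsilon^\ell$. Then $z=\pi^0$ lies in $\{0,1\}^n$ and has $m$ ones. Moreover,
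$$\mathbf 1\{j\in J_\ell\}\le2^\ell\pi_j^\ell.\tag{7}$$
We verify the three properties with $\pi_j$ in place of $p$.

**Property (G).** Apply (5) conditionally at each level and use $\sum_\ell4^{-\ell}\le1$.

**Property (F).** Put $F_\ell=\sum_j\pi_j^\ell v_jv_j^\top$. By (6) and (7),
$$F_{\ell-1}+I\preceq(1+3c_02^{-\ell/2})(F_\ell+I).$$
The product of these factors is bounded independently of $L$.

**Property (P).** Put $\gamma=3\beta$. Truncate each $a_j$ at magnitude $1/(2\beta)$, apply (5), and bound the remainder using $|\varepsilon_j|=1$. This gives $\log\mathbb Ee^{\langle a,\varepsilon\rangle}\le\sum_j\psi(a_j)$, where
$$\psi(y)=\begin{cases}\beta y^2,&|y|\le1/(2\beta),\\ |y|-1/(4\beta),&|y|\ge1/(2\beta).\end{cases}$$
We have $\psi(y)\le\gamma^{-1}\log\cosh(\gamma y)$. In the second range this follows from $\log\cosh x\ge|x|-\log2$. It extends to the first range because $x^{-2}\log\cosh x$ decreases on $(0,\infty)$.

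Now fix $a\in\mathbb R^n$ and define
$$a_j^\ell=\frac{2^\ell}\gamma\log\big(1+2^{-\ell}(e^{\gamma a_j}-1)\big).$$
Then $a^0=a$, and the identity $e^x\cosh x=(e^{2x}+1)/2$ gives
$$a_j^\ell=a_j^{\ell-1}+\frac{2^\ell}\gamma\log\cosh\big(\gamma2^{-\ell}a_j^{\ell-1}\big).$$
By (7), the conditional expectation of $e^{\langle a^{\ell-1},\pi^{\ell-1}\rangle}$ given the past is at most $e^{\langle a^\ell,\pi^\ell\rangle}$. Iterating and using $a_j^L\le(e^{\gamma a_j}-1)/\gamma$, we obtain
$$\mathbb Ee^{\langle a,z-\pi\rangle}\le\exp\Big(\sum_j\pi_j\,\phi(\gamma a_j)/\gamma\Big).$$
The right side is nondecreasing in $\gamma$, so a single constant $b$ serves for all three properties.

Finally, take dyadic vectors $\pi$ with sum $m$ that converge to $(p,\dots,p)$. The laws of $z$ converge along a subsequence, and (G) and (P) pass to the limit. An outcome with positive limiting probability eventually has positive probability along the subsequence, so it satisfies (F). ∎

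## B Proof of Thm. 1: Low-rank sub-Poisson thinning

Write $\Lambda(\theta)=\log\mathbb Ee^{\langle\theta,S\rangle}$, which is convex. Constants in this appendix may depend on $b$.

### B.1 Proof of the variance proxy bound (1)

Put $a_j=\langle\theta,v_j\rangle$. Fix $U\subseteq[n]$ and an event $\mathcal E$. Property (P) and the bound $\phi(x)\le x^2e^{|x|}/2$ give
$$\log\mathbb E\big[e^{\langle\theta,S\rangle}\mathbf 1_{\mathcal E}\big]\le\operatorname*{ess\,sup}_{\mathcal E}\sum_{j\in U}(z_j+p)|a_j|+\frac{bp}2\sum_{j\notin U}a_j^2e^{b|a_j|}.\tag{8}$$
For $h>0$, the choice $U=\{j:b|a_j|>h/2\}$ bounds the right side by
$$\frac{2b}h\operatorname*{ess\,sup}_{\mathcal E}\sum_j(z_j+p)a_j^2+\frac b2e^{h/2}p\,\theta^\top M\theta.\tag{9}$$

In this appendix $\mathcal E$ is the whole space. We split the spectrum of $M$ into three ranges. By convexity, $\Lambda(\theta+\theta'+\theta'')\le\frac13[\Lambda(3\theta)+\Lambda(3\theta')+\Lambda(3\theta'')]$, so it suffices to treat $\theta$ in each of the three spectral subspaces.

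**Eigenvalues above $1/p$.** Here $g\ge1/\log(e+1)$, and (G) suffices.

**Eigenvalues at most $1$.** Take $h=\log(e+1/p)$ in (9). Since $z_j+p\le2$ and $pe^{h/2}\le4e^{-h/2}\le4/h$,
$$\Lambda(\theta)\le\frac{6b\,\theta^\top M\theta}{\log(e+1/p)}.\tag{10}$$
This is (1) on the present subspace. Moreover, (10) holds for every $\theta$ and does not use (F). Using (10) on eigenvalues below $\log(e+1/p)$ and (G) on the rest proves the version of (1) without (F).

**Eigenvalues in $(1,1/p]$.** We split $\theta$ according to the size of each summand, as in Marcinkiewicz interpolation. Let $\theta_l$ be the eigencoordinates of $\theta$. Put $t_l=p\lambda_l\le1$ and $h_l=\log(e+1/t_l)>1$, so that $g(\lambda_l)=1/h_l$.

For each integer $k\ge-1$, let $\theta^{(k)}$ retain the coordinates with $h_l<2^{k+1}$. In particular, $\theta^{(-1)}=0$. Let $k(j)$ be the least $k\ge-1$ with $b|a_j|\le2^k$, and apply (8) with
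$$U=\big\{j:|\langle\theta^{(k(j))},v_j\rangle|>|a_j|/2\big\}.$$

If $j\in U$ and $k=k(j)$, then $k\ge0$ and $b|a_j|>2^{k-1}$. Hence
$$|a_j|\le b2^{1-k}a_j^2\le b2^{3-k}\langle\theta^{(k)},v_j\rangle^2.$$
By (F) and $t_l\le1$, we have $\sum_j(z_j+p)\langle\theta^{(k)},v_j\rangle^2\le3b|\theta^{(k)}|^2$. The first term of (8) is therefore at most
$$24b^2\sum_{k\ge0}2^{-k}|\theta^{(k)}|^2=24b^2\sum_l\theta_l^2\sum_{k:\,2^k>h_l/2}2^{-k}\le96b^2\sum_l\frac{\theta_l^2}{h_l}.$$

If $j\notin U$ and $k=k(j)$, then $a_j^2e^{b|a_j|}\le4e^{2^k}\langle\theta-\theta^{(k)},v_j\rangle^2$. The second term of (8) is therefore at most
$$2b\sum_l\theta_l^2\,t_l\sum_{k\ge-1:\,2^k\le h_l/2}e^{2^k}.$$
The inner sum has at most $2h_l$ terms, and $t_l\le4e^{-h_l}$. So this expression is at most $16b\sum_l\theta_l^2h_le^{-h_l/2}\le C\sum_l\theta_l^2/h_l$. This proves (1). ∎

### B.2 Proof of the MMD bound (3)

Let $P_r$ project onto the first $r$ eigenvectors of $M$. Bound (3) is the case $r=n$ of the next lemma.

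**Lemma B.1 (Leading directions).** Under (G) and (P), $|P_rS|^2\le C[V_r+\log(2/\delta)]$ with probability at least $1-\delta$.

*Proof.* Convexity, (G), and (P) give
$$\Lambda(\theta)\le F(\theta):=\inf_{\theta'}\Big\{2b|\theta-\theta'|^2+\frac p{2b}\sum_j\phi\big(2b\langle\theta',v_j\rangle\big)\Big\}.$$
Since $\phi\ge0$, the function $\sqrt F$ is an infimum of $\sqrt{2b}$-Lipschitz functions. Put $s=1/(4\sqrt b)$ and $Z=\sqrt{F(sP_rG)}$. Gaussian concentration gives $\mathbb P(Z\ge\mathbb EZ+y)\le e^{-4y^2}$ for $y\ge0$. Since $Z^2\le2(\mathbb EZ)^2+2(Z-\mathbb EZ)_+^2$, it follows that $\mathbb Ee^{Z^2}\le2e^{2\mathbb EZ^2}$.

Let $Q$ project onto those of the first $r$ eigenvectors for which $p\lambda_j\le1$. Choosing $\theta'=sQG$ gives
$$\mathbb EZ^2\le2bs^2\operatorname{rank}(P_r-Q)+\frac p{2b}\sum_j\big(e^{2b^2s^2|Qv_j|^2}-1\big).$$
Because $|Qv_j|\le1$, this is at most $C[\operatorname{rank}(P_r-Q)+p\operatorname{tr}(QM)]=CV_r$. Consequently,
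$$\mathbb Ee^{s^2|P_rS|^2/2}=\mathbb Ee^{\Lambda(sP_rG)}\le2e^{CV_r}.$$
Markov's inequality completes the proof. ∎

### B.3 Proof of the KMS bound (2)

We use Talagrand's comparison theorem (Vershynin, 2018, Sec. 8.6) in the following form. Suppose $\mathbb P(|\langle\theta,Y\rangle|>x)\le2e^{-x^2/\sigma^2}$ for all unit $\theta$ and all $x>0$. Then, with probability at least $1-\delta$,
$$\max_{i\in\mathcal I}|\langle v_i,Y\rangle|\le C\sigma D\Big(\sqrt{H_{\mathcal I}}+\sqrt{\log(2/\delta)}\Big).\tag{11}$$

Choose $r$ attaining $\Psi(H_{\mathcal I})$, and write
$$|\langle v_i,S\rangle|\le D|P_rS|+|\langle v_i,(I-P_r)S\rangle|.\tag{12}$$
By (1) and the monotonicity of $g$, the vector $(I-P_r)S$ either vanishes or satisfies the hypothesis of (11) with $\sigma^2=Cg(\lambda_{r+1})$. Apply Lem. B.1 and (11), each with failure probability $\delta/2$. Since $g\le1$, this gives (2). The same argument applies to the proxy obtained without (F). ∎

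### B.4 Proof of the Lipschitz bound (4)

For $i,j\in\mathcal I$, the hypothesis gives $|v_i-v_j|^2\le2L_K|x_i-x_j|$. A volume bound then shows that the query features have an $\epsilon$-net of size at most $(1+4RL_K/\epsilon^2)^\rho$. By Dudley's entropy bound,
$$\mathbb E\max_{i\in\mathcal I}|\langle G,v_i\rangle|\le D+C\int_0^{2D}\sqrt{\rho\log(1+4RL_K/\epsilon^2)}\,d\epsilon.$$
The logarithm is at most $\log(1+RL_K/D^2)+2\log(2D/\epsilon)$, and integration gives (4). ∎

## C Proof of Thm. 2: Optimality

Rescale the queries so that $D=1$. For $\lambda>0$, define
$$\tau=\min(1,\lambda),\qquad s=\max\big\{1,\lfloor\min(\lambda,\tfrac1{2p})\rfloor\big\},\qquad q=ps.$$
Considering $\lambda<1$ and $\lambda\ge1$ separately gives
$$q\le\tfrac12,\qquad\tau s\le\lambda,\qquad\tfrac14\min(1,p\lambda)\le\tau q\le\min(1,p\lambda).\tag{13}$$
In particular, $1/q\le4(e+\tau/(p\lambda))$. Hence
$$1\le\tau/g(\lambda)\qquad\text{and}\qquad\log(1/q)\le3\tau/g(\lambda).\tag{14}$$
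We write $\tau_j,s_j,q_j$ for these quantities at $\lambda=\lambda_j$.

### C.1 Proof of part (a)

The assumption on $\lambda_1$ gives $V_1=1$ and $\Psi(\log2N)\ge1/2$. Also, $\Psi$ is nondecreasing in the eigenvalues, and $\Psi(aH)\le a\Psi(H)$ for $a\ge1$. The upper bounds therefore follow from Prop. 1 and Thm. 1 with $\delta=1/2$.

For the lower bound, first give $\lfloor1/(2p)\rfloor$ inputs the scalar feature $1$ and the others the feature $0$. Then $S$ is an integer minus a number in $[\frac14,\frac12]$. A single query thus forces $m^2\mathrm{KMS}^2\ge1/16$.

**Choosing the rank.** Put $H=\log2N$. Let $r$ be the largest index in $[n]$ with $V_r\le g(\lambda_r)H/10$, or $0$ if there is none. Maximality gives $g(\lambda_{r+1})H/10\le V_r+1$, so $\Psi(H)\le11V_r+10$.

Let $J$ be the set of even indices in $[r]$, and put $W=\sum_{j\in J}\tau_jq_j$. By (13) and the ordering of the eigenvalues, $(V_r-1)/8\le W\le V_r$. Therefore $\Psi(H)\le88W+21$. If $W<2$, the scalar example suffices, so assume $W\ge2$.

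**The input.** For each $j\in J$, take a cluster of $s_j$ points with feature
$$\frac1{\sqrt2}\Big(\sqrt{\tau_j}\,e_j+\frac{\tau_j}{\sqrt W}\,e_0\Big).$$
These features have norm at most $1$. The clusters contain at most $\sum_{j\le n,\ j\text{ even}}(1+\lambda_j)\le n$ points. Give the remaining inputs the feature $0$.

We have $K_{\rm in}=\frac12(K'+yy^\top)$, where $K'$ has nonzero eigenvalues $\tau_js_j$ and
$$|y|^2=\sum_{j\in J}s_j\tau_j^2/W\le1/p\le\lambda_1.$$
By (13), the $i$-th largest eigenvalue of $K'$ is at most $\lambda_{2i}$. Hence $\|K_{\rm in}\|\le\lambda_1$. For $i\ge2$, rank-one interlacing bounds the $i$-th eigenvalue of $K_{\rm in}$ by $\lambda_{2i-2}\le\lambda_i$.

**The queries.** Let $\mathcal A=\{a\in\mathbb Z_{\ge0}^J:\sum_ja_j\tau_j\le W\}$. The queries are $e_0$ and, for each nonzero $a\in\mathcal A$, the unit vector $u_a$ in the direction $\sum_ja_j\sqrt{\tau_j}\,e_j$. There are at most $|\mathcal A|$ of them.

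By (14), every $a\in\mathcal A$ satisfies $\prod_jq_j^{a_j}\ge e^{-3W/g(\lambda_r)}$, and $\sum_jq_j\le W/g(\lambda_r)$. Summing geometric series gives
$$|\mathcal A|\le e^{3W/g(\lambda_r)}\prod_{j\in J}(1-q_j)^{-1}\le e^{5W/g(\lambda_r)}\le e^{H/2}=\sqrt{2N}.$$
Since $H\ge10W\ge20$, this is at most $N$. The instance therefore belongs to $\mathcal K_N$.

**Every subset has large error.** Suppose a subset takes $k_j$ points from cluster $j$. If $\sum_j\tau_jk_j\le W/2$, then
$$\langle e_0,S\rangle^2=\frac{(W-\sum_j\tau_jk_j)^2}{2W}\ge\frac W8.$$
Otherwise, decrease the counts one unit at a time until their $\tau$-weighted sum is at most $W$. Each step removes at most $1\le W/2$, so we obtain $a\in\mathcal A$ with $a\le k$ and $\sum_ja_j\tau_j\ge W/2$. Whenever $a_j\ge1$, we have $k_j-q_j\ge a_j/2$. Thus
$$\sqrt2\,\langle u_a,S\rangle=\frac{\sum_ja_j\tau_j(k_j-q_j)}{(\sum_ja_j^2\tau_j)^{1/2}}\ge\frac12\Big(\sum_ja_j^2\tau_j\Big)^{1/2}\ge\sqrt{W/8}.$$
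In both cases $m^2\mathrm{KMS}^2\ge W/16\ge c\,\Psi(H)$.

Finally, $\mathrm{MMD}\ge\mathrm{KMS}$, and $\Psi(\log2N)=V_n$ for all sufficiently large $N$. The MMD does not depend on the queries, so its lower bound follows. ∎

### C.2 Proof of part (b)

Give $s$ inputs the scalar feature $1$ and the others the feature $0$. Then $\|K_{\rm in}\|=s\le\lambda$, and $S=k-q$ for a random integer $k\ge0$. Sub-Gaussianity forces $\mathbb Ek=q$.

Take $\theta=4\log(1/q)\ge\log2$. Since $e^{\theta k}\ge ke^\theta$,
$$e^{m^2\nu^2\theta^2/2}\ge\mathbb Ee^{\theta S}\ge qe^{\theta(1-q)}\ge e^{\theta/4}.$$
By (14), $m^2\nu^2\ge1/(8\log(1/q))\ge g(\lambda)/24$. ∎

## D Proof of Thm. 3: Quality of Block GS-Thin

We use two known results.

* **GS-Halve** (Carrell et al., 2025, App. B). Given an even number $k$ of linearly independent features with $|\tilde v_j|^2\le2$, it takes $O(k^3)$ time and returns signs of sum zero with $\mathbb Ee^{\langle\theta,\sum_j\varepsilon_j\tilde v_j\rangle}\le e^{4|\theta|^2}$ for all $\theta$.
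* **Matrix Chernoff** (Tropp, 2012, Thm. 1.1; Tropp, 2011, Thm. 2.2). Let $F$ be a sum of positive semidefinite matrices of dimension at most $n$ and norm at most $R$. Suppose they are independent, or are sampled uniformly without replacement from a fixed list. If $\mu=\|\mathbb EF\|$, then $\mathbb P(\|F\|\ge x)\le n(e\mu/x)^{x/R}$ for $x>\mu$.

The second result implies that, for $\Delta,A\ge1$,
$$\mathbb P\big(\|F\|\ge e\Delta\mu+AR\big)\le n\Delta^{-A}.\tag{15}$$

**Runtime.** A stage that starts at level $\ell$ with $B=2^{\lfloor\ell/2\rfloor}$ blocks costs $O((2^\ell m)^3/B^2)=O(4^\ell m^3)$. Summing over $\ell\le L$ gives $O(n^2m)$.

**The sub-Poisson property.** The features are $\tilde v_j=(v_j,e_j)$. Alg. 1 follows the rounding scheme of App. A.3, started from $\pi=2^{-L}(1,\dots,1)$. At level $\ell$, its signs come from at most $2^\ell$ conditionally independent calls to GS-Halve. Hence
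$$\Lambda(\theta)\le\sum_\ell4\cdot2^\ell\,4^{-\ell}|\theta|^2\le4|\theta|^2.$$
The blocks are disjoint, so conditionally on the past $\mathbb Ee^{\langle a,\varepsilon^\ell\rangle}\le e^{4|a|^2}$. The proof of (P) in App. A.3 uses only this inequality and (7), and it gives $\gamma=12$.

**A frame bound for the residual.** Put $u_j=(I-P_r)v_j$, $k=\lceil\log_2(2/\alpha)\rceil$, and $\Delta=n^{\alpha2^{-k}}$. Stage $i\ge0$ starts at level $\ell_i=\lceil L2^{-i}\rceil$ and has $B_i=2^{\lfloor\ell_i/2\rfloor}$ blocks. Regard a stage with $\ell_i=1$ as leaving the set unchanged. Since $n^\alpha\le2^L\le n$,
$$\Delta/B_i\le2\quad(i<k),\qquad\Delta^k\le n^{\alpha/2},\qquad2^{\ell_k}\le2n^{\alpha/2}.$$

Let $R_i$ be the norm of $\sum_ju_ju_j^\top$ over the points present at the start of stage $i$, so that $R_0=\lambda_{r+1}$. Set $A=(k+4)2^k/\alpha$. We apply (15) twice in each stage, conditionally on the past.

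Each block is a uniform sample, so its matrix has norm at most $R'=e\Delta R_i/B_i+A$, except with probability $n\Delta^{-A}$. Now condition on a partition for which all these bounds hold. The matrices of the blocks' survivors are independent and have norm at most $R'$. Each point survives with probability $1/B_i$, because the signs have mean zero. So, except with probability $n\Delta^{-A}$,
$$R_{i+1}\le e\Delta R_i/B_i+AR'\le6A^2(\Delta R_i/B_i+1).$$

Over $k$ stages the total failure probability is at most $k(n+1)n\Delta^{-A}\le1/n$. Let $\mathcal E$ be the event that nothing fails. Since $\prod_{i<k}B_i=2^{L-\ell_k}$ and $p\lambda_{r+1}\le n^{-\alpha}$, on $\mathcal E$ we have
$$R_k\le(6A^2)^k\big(\Delta^kp\lambda_{r+1}2^{\ell_k}+2^k\big)\le(6A^2)^k(2+2^k).$$
Later halvings only remove points, so $\|\sum_jz_ju_ju_j^\top\|\le C_\alpha$ on $\mathcal E$.

**Conclusion.** For $\theta$ in the range of $I-P_r$, apply (9) with $h=\alpha\log n$. Since $p\,\theta^\top M\theta\le e^{-h}|\theta|^2$, this gives
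$$\mathbb E\big[e^{\langle\theta,S\rangle}\mathbf 1_{\mathcal E}\big]\le e^{C_\alpha|\theta|^2/\log n}.$$
By Markov's inequality, $\mathbf 1_{\mathcal E}(I-P_r)S$ satisfies the hypothesis of (11) with $\sigma^2=4C_\alpha/\log n$. Combining (11), Lem. B.1, and (12) with $\mathbb P(\mathcal E)\ge1-1/n$ proves the theorem. ∎
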